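# Nearly Tight Bounds for Closed Online TSP on Stars and Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the closed online traveling salesperson problem, a server of unit speed has to visit requests that are released over time and return to its origin as early as possible. Bjelde et al. gave a best-possible deterministic algorithm for the line, with competitive ratio $(9+\sqrt{17})/8\approx1.64$. We extend their theorem to every star with $k$ rays and the origin at its center, where we achieve the ratio
$$\rho_k=\frac{6k-3+\sqrt{4k^2-4k+9}}{4k}.$$
This formula yields the optimal ratios for the half-line ($k=1$) and the line ($k=2$). For every $k\ge3$ it improves on the known bound of 2, and we prove a deterministic lower bound that differs from it by less than $0.008$ and by $\mathcal O(k^{-3})$.

For arbitrary trees with at most $k$ leaves, we give a deterministic algorithm with ratio $2-1/(k+\mathcal O(\sqrt k))$. Hence the best deterministic ratio for this class of trees is $2-(1+o(1))/k$ as $k\to\infty$.

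## 1 Introduction

In the online Traveling Salesperson Problem (TSP), requests appear over time at points of a metric space. A server starts at the origin, moves with at most unit speed, and has to visit each request after its release. We study the *closed* variant, in which the server minimizes the time by which it has served all requests and is back at the origin.

The best deterministic competitive ratio is $3/2$ on the half-line [7] and 2 in general metric spaces [1]. For the line, Bjelde et al. [6] gave an algorithm that matches the lower bound $(9+\sqrt{17})/8$ of Ausiello et al. [1].

The half-line and the line are the stars with one and two rays. Larger stars and trees describe, for example, a vehicle that serves several dead-end aisles from one depot. With unboundedly many rays, the ratio 2 cannot be beaten [5]. Already for three rays, the best published upper bound we know of is the general bound of 2. We show that the results for the half-line and the line are the first two cases of one theorem, which is nearly tight for every number of rays.

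### 1.1 Our results

All our results concern deterministic algorithms for the closed variant, with the metric space known in advance (cf. Table 1).

**An algorithm for all stars.** We give a $\rho_k$-competitive algorithm for the star with $k$ rays and the origin at its center (Theorem 1). The case $k=2$ is the theorem of Bjelde et al. for closed online TSP [6, Theorem 3], which thereby also receives a much shorter proof.

**A nearly matching lower bound.** For $k\ge3$, no algorithm on this star has a ratio below
$$\lambda_k=\frac{k-1+\sqrt{k^2+1}}{k}$$
(Theorem 2). Both $\lambda_k$ and $\rho_k$ equal $2-\frac1k+\frac1{2k^2}+\mathcal O(k^{-3})$. The exact ratio for $k\ge3$ remains open.

**Asymptotically tight bounds for trees.** On every tree with at most $k$ leaves we achieve the ratio $2-1/(k+\mathcal O(\sqrt k))$ (Theorem 3). Thus the advantage over 2 that can be guaranteed on all such trees is asymptotically $1/k$, just as on stars.

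Table 1: Bounds for deterministic closed online TSP. New bounds are bold.

| Space | lower bound | our upper bound | previous upper bound |
|---|---|---|---|
| half-line | 1.5 [7] | 1.5 | 1.5 [7] |
| line | 1.64 [1] | 1.64 | 1.64 [6] |
| star, 3 rays | **1.7207** | **1.7288** | 2 [1] |
| star, 4 rays | **1.7807** | **1.7844** | 2 [1] |
| star, 10 rays | **1.9049** | **1.9053** | 2 [1] |
| worst tree with $k\ge3$ leaves | $\boldsymbol{\lambda_k}$ | $\mathbf{2-1/(k+\mathcal O(\sqrt k))}$ | 2 [1] |

### 1.2 Further related work

We use several earlier ideas. Serving the farthest request first and delaying the return to the origin are central in [6], which in turn credits Lipmann [9]. For $k=1$, our star algorithm is the algorithm of Blom et al. [7]. Abandoning a tour when the origin can be reached early enough is the principle of the Lazy algorithm [2, 9]. Bounding the cost of postponed requests through the one that the optimum serves first goes back to Ausiello et al. [1]. So does the adversarial technique of releasing served requests again.

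For the *open* variant, in which the server need not return, the ratio on the line is about 2.04 [6]. Baligács et al. [3] study this variant on the half-line. Chen et al. [8] present a randomized $3/2$-competitive algorithm for the closed variant on the line. Bampis et al. [4, 5] treat stars and trees when the positions of the requests are known or predicted. We assume no such information.

## 2 Problem definition and notation

A *tree with at most $k$ leaves* is a metric tree that is the union of $k$ bounded or unbounded paths starting at the origin $o$. In the *star with $k$ rays*, these paths are unbounded and meet only in $o$.

The *depth* $|x|$ of a point $x$ is its distance from $o$, and $[x]$ is the path from $o$ to $x$. We say that $x$ is *below* $p$ if $p\in[x]$. Moving *up* means moving towards $o$. For a finite set $A$, let $[A]=\bigcup_{x\in A}[x]$. We write $w(X)$ for the total length of a union of segments $X$, and $w[A]$ for $w([A])$. A shortest walk from $p$ through $A$ to $o$ has length $2w[A\cup\{p\}]-|p|$.

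An instance $\sigma$ is a finite set of requests, each with a position and a release time. We identify a request with its position when this is unambiguous. A request is *served* when the server first visits it at or after its release. It is *pending* while it is released and unserved.

We write $p_t$ for the position of the online server at time $t$, and $\mathrm{ALG}$ for its makespan. We fix an optimal offline tour $T^{\mathrm{OPT}}$ with makespan $\mathrm{OPT}$. An algorithm is *$\rho$-competitive* if $\mathrm{ALG}\le\rho\,\mathrm{OPT}$ on all instances. Our algorithms either wait or move at unit speed. They finish at the origin and stay there, so we may disregard requests located at $o$.

**Observation 1.** We have $\mathrm{OPT}\ge2w[\sigma]$. If $T^{\mathrm{OPT}}$ is at $v\in H$ at some time $t$ or later, and visits all of $H$ from then on, then
$$\mathrm{OPT}\ge t+2w[H]-|v|\ge t+w[H].$$

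Let $U_t$ be the set of requests not served by time $t$, *including those not yet released*. Our analyses track the potential
$$\Phi(t)=t-|p_t|+2w[U_t\cup\{p_t\}].$$
This is the time at which the server could finish if all remaining requests were available immediately.

**Observation 2.** The function $\Phi$ is continuous and nondecreasing, with $\Phi(0)\le\mathrm{OPT}$ and $\Phi(\mathrm{ALG})=\mathrm{ALG}$.

1. It is constant while the server moves down towards a request of $U_t$.
2. While the server moves up, it grows at rate 2 if a request of $U_t$ is below the server, and is constant otherwise.
3. While the server waits at $o$ with no pending request, $\Phi(t)=(t+w[U_t])+w[U_t]\le\frac32\mathrm{OPT}$.

For $\rho\ge3/2$, it therefore suffices to split the online tour into finitely many pieces on each of which $\Phi$ is constant or at most $\rho\,\mathrm{OPT}$. All proofs are in the appendices.

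## 3 Algorithm for closed online TSP on stars

Let $\rho=\rho_k$ and $\alpha=\rho-1$. Then $\alpha\in[\frac12,1)$ satisfies
$$2k\alpha(1-\alpha)=3\alpha-1.\tag{1}$$

We first explain where this value comes from. Suppose that the server returns to the origin at time $s$ and still needs time $W$ for the other rays. The offline server may have finished those rays at time $W$ and then moved down the ray that we just left. A new request at depth $s-W$ on this ray gives the ratio $(3s-W)/(2s-W)$. To keep it at most $\rho$, we need
$$(2\alpha-1)s\ge\alpha W.$$
This is the counterpart of [6, Fact 1]. If our ray has depth $\ell$ and is the deepest one, then $W\le2(k-1)\ell$. Equation (1) says that we can then just afford to delay our return until the condition holds.

The difficulty is that another ray may become deeper while the server is on its way. We call this an *alarm*. After an alarm, the server returns without delay. It can afford this because the optimum, too, has to serve the new deep request late.

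Let $\ell_i$ be the largest depth of a pending request on ray $i$, or 0 if there is none.

---

**Algorithm 1:** For closed online TSP on the star with $k$ rays.

At the origin, wait until a request is pending. Start a *trip* on a ray $c$ maximizing $\ell_c$, breaking ties by index. The trip ends when the server is back at the origin.

During the trip, let $t$ be the current time and $p$ the depth of the server. Let $\ell$ be the largest value of $\ell_c$ during the trip so far, and let $W=2\sum_{i\ne c}\ell_i$.

As long as $\ell_i\le\ell$ for all $i$:

- **(S1)** If $\ell_c>p$, move down.
- **(S2)** Otherwise, if $(2\alpha-1)(t+p)<\alpha W$, move down, or wait in case $p=\ell$.
- **(S3)** Otherwise, move up.

At the first time that $\ell_i>\ell$ for some $i$, fix the rest of the trip:

- **(S4)** If $t+p\le\alpha(W+2\ell)$, go to the origin.
- **(S5)** Otherwise, go to depth $\max\{p,\ell_c\}$ and then to the origin.

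---

**Theorem 1.** *For every $k\ge1$, Algorithm 1 is $\rho_k$-competitive for closed online TSP on the star with $k$ rays and the origin at its center.*

## 4 Lower bound for closed online TSP on stars

The adversary places a request at depth 1 on every ray and renews it whenever the server leaves it. The optimum remains $2k$ if the renewals stop at time $2k-1$. Around this time, the server has to commit to one ray. If it returns from that ray late, it cannot finish in time. If it returns early, the adversary presents one more request there.

**Theorem 2.** *Let $k\ge3$ and $\varepsilon>0$. No deterministic algorithm is $(\lambda_k-\varepsilon)$-competitive for closed online TSP on the star with $k$ rays and the origin at its center.*

Expanding the square roots gives
$$2-\frac1k+\frac1{2k^2}-\frac1{8k^4}\le\lambda_k\le\rho_k\le2-\frac1k+\frac1{k(2k-1)}.$$
The gap is thus $\mathcal O(k^{-3})$. It is below $0.005$ for $k\ge4$, and direct evaluation shows that it is below $0.008$ for $k=3$.

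## 5 Algorithm for closed online TSP on trees

On a tree, the server cannot afford to return to the origin after every leaf. Our algorithm works in *phases*. Each phase has an *anchor* $z$, a request that is pending below the server when the phase begins. The path $P=[z]$ takes the role of the current ray, and requests beside it are collected in side tours.

Let $\delta=\sqrt{10/(k+11)}$, $\ell=|z|$ and $L=(1+\delta)\ell$. A request is *deep* if its depth exceeds $L$. A request $x$ is *ahead* of $p\in P$ if $[x]$ contains a segment of $P$ below $p$. Here and below, segments have positive length. Let $Z(t)=2w[A]$, where $A$ is the set of requests released by time $t$.

After a deep request appears, the server works its way towards it by depth-first search. A *run* is either a side tour (T3), together with its continuation by (T5) if any, or the whole movement in (T7). Let $q\in P$ be the point where the side tour or the sweep of the run begins. Once the server has reached $q$, a segment is *closed* if it lies on $P$ below $q$ or if the server has moved up along it during the run. A request $x$ is *blocked* if $[x]$ contains a closed segment. To *sweep* means to repeat the following: walk to an unblocked pending request below the server if there is one, and move up otherwise.

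---

**Algorithm 2:** For closed online TSP on a tree with at most $k$ leaves.

**Restart.** Wait at the origin until a request is pending. Begin a phase whose anchor is a deepest pending request.

Until a deep request is released in the phase, act as follows at $p\in P$:

- **(T1)** If a pending request is ahead, move down $P$.
- **(T2)** Otherwise, if $t+|p|<Z(t)$, move down $P$, or wait in case $p=z$.
- **(T3)** Otherwise, if there are pending requests below $p$, follow a shortest closed walk from $p$ through them. This *side tour* is not updated for new requests.
- **(T4)** Otherwise, move up.

Let $y$ be a first deep request released in the phase, at time $t^*$. Let $b$ be the deepest common point of $P$ and $[y]$.

- **(T5)** If a side tour is in progress, complete it and then sweep.
- **(T6)** Otherwise, if $t^*+|p_{t^*}|-2|b|+2\ell\le Z(t^*)$, keep moving up.
- **(T7)** Otherwise, move down $P$ as long as a pending request is ahead, and then sweep.

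The following rules take priority, in this order. Requests released at the moment a phase ends count towards that phase.

- **(E1)** Let $D$ be the set of deep requests released in the phase so far. If the part of $[D]$ at depth greater than $L$ has length greater than $5L$, go straight to the origin, disregarding all other rules, and restart.
- **(E2)** On returning to the origin, restart.
- **(E3)** If a deep pending request is below the server, begin a new phase with a deepest such request as its anchor.

---

Let $K=(1+\delta)(k+11+10/\delta)=k+21+\sqrt{40k+440}$. The analysis rests on two bounds, one for large and one for small $\ell$. In both, $\Phi_0$ is the potential at the beginning of the phase.

**Lemma 1.** *Throughout a phase, $\Phi\le\max\{\Phi_0,\ 2\,\mathrm{OPT}-2\ell\}$.*

**Lemma 2.** *Throughout a phase, $\Phi\le\max\{\Phi_0,\ \frac32\mathrm{OPT}+K\ell\}$.*

**Theorem 3.** *On every tree with at most $k$ leaves, Algorithm 2 has competitive ratio at most*
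$$2-\frac1{k+23+\sqrt{40k+440}}$$
*for closed online TSP.*

## A Proofs of Section 3

During a trip we always have $p\le\ell$. The quantity $t+p$ increases under (S2) and is constant under (S3). A trip without releases clears its ray. Hence the algorithm terminates after finitely many changes of rule.

Let $m_i$ be the largest depth of a request of $U_t$ on ray $i$, or 0 if there is none. With $W^*=2\sum_{i\ne c}m_i\ge W$, we have
$$\Phi(t)=t-p+2\max\{p,m_c\}+W^*,\qquad \mathrm{OPT}\ge W^*+2\max\{\ell,m_c\}.\tag{2}$$
Equation (1) implies
$$2(k-1)\alpha(1-\alpha)=(2\alpha-1)\rho,\qquad 2(k-2)\alpha(1-\alpha)=4\alpha^2-\alpha-1.\tag{3}$$

**Lemma 3.** *Whenever $\Phi$ increases under one of the rules (S1)–(S4), it is at most $\rho\,\mathrm{OPT}$.*

*Proof.* Under (S1), the potential is constant.

Rule (S2) applies only if $k\ge2$, so that $2\alpha-1>0$. From $W\le2(k-1)\ell$ and (3) we get
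$$(2\alpha-1)(t+p)<\alpha W=(2\alpha-1)\alpha W+2\alpha(1-\alpha)W\le(2\alpha-1)(\alpha W+2\rho\ell).$$
The potential increases only if $m_c\le p$ or $p=\ell$. In both cases, (2) gives
$$\Phi(t)=t+p+W^*+2\max\{0,m_c-\ell\}\le\rho\bigl(W^*+2\max\{\ell,m_c\}\bigr)\le\rho\,\mathrm{OPT}.$$

Under (S3), the potential increases only if $m_c>p\ge\ell_c$. Let $N$ be the sum of $2m_i$ over the rays with $m_i>\ell_i$, which include $c$. Let $V\le W$ be the same sum over the other rays. The requests defining $N$ are not yet released, so $\mathrm{OPT}\ge t+N/2$. Also $\mathrm{OPT}\ge V+N$. Since (S2) does not apply, $\alpha V\le(2\alpha-1)t+p$. Therefore
$$\Phi(t)=t-p+V+N\le2\alpha(t+N/2)+(1-\alpha)(V+N)\le\rho\,\mathrm{OPT}.$$

Under (S4), the server reaches the origin by time $\alpha(W+2\ell)\le\alpha\,\mathrm{OPT}$. At that time $\Phi\le\alpha\,\mathrm{OPT}+\mathrm{OPT}$. ∎

**Lemma 4.** *Suppose that a request $\varphi$ is released while an earlier request $\zeta$ on the same ray, with $|\zeta|\ge|\varphi|$, is pending. Then deleting $\varphi$ does not change the online tour.*

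*Proof.* While $\zeta$ is pending, $\varphi$ affects no $\ell_i$. When $\zeta$ is served, the server is at depth at least $|\varphi|$ on this ray. From then until $\varphi$ is served in the same trip, we have $|\varphi|\le p\le\ell$. So $\varphi$ affects none of $\ell$, $\max\{p,\ell_c\}$ and $W$. ∎

*Proof of Theorem 1.* Suppose that $\sigma$ is an instance with $\mathrm{ALG}>\rho\,\mathrm{OPT}$ and with as few requests as possible. It contains no request $\varphi$ as in Lemma 4. By Lemma 3, we reach a contradiction if each execution of (S5) leaves $\Phi$ unchanged or ends with $\Phi\le\rho\,\mathrm{OPT}$.

Let (S5) begin at time $t$, and let $p,\ell,W,m_i$ refer to this time. Put $q=\max\{p,\ell_c\}\le\ell$. The trip ends at time $s=t+2q-p$.

For each ray $i\ne c$ on which some deepest request of $U_t$ is released at time $t$ or later, choose one such request. Let $F$ be the set of chosen requests, $N=2w[F]$ and $V=W^*-N$. Every request of $U_t$ that was released before the alarm has depth at most $\ell$. Hence the ray that raised the alarm contributes to $F$, and
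$$N>2\ell,\qquad V\le2(k-2)\ell,\qquad W\ge V+2\ell.\tag{4}$$

If $U_s$ contains no request on ray $c$, then $\Phi(s)=s+V+N=\Phi(t)$. Otherwise, let $\xi$ be a deepest such request and $x=|\xi|$. It is released after time $t$, and
$$\Phi(s)=s+V+N+2x.$$
Since (S4) does not apply, (3) and (4) yield
$$\begin{aligned}(2\alpha-1)(t+p)&\ge\alpha(2\alpha-1)(V+4\ell)\\&=\alpha V-2\alpha(1-\alpha)V+4\alpha(2\alpha-1)\ell\ \ge\ \alpha V+2(1-\alpha)\ell.\end{aligned}$$
Thus $t-p+\alpha V\le2\alpha t-2(1-\alpha)q$, and so
$$\Phi(s)\le2\alpha\,(t+q+x+N/2)+(1-\alpha)(V+N+2x).$$
As $\mathrm{OPT}\ge V+N+2x$, we are done whenever
$$\mathrm{OPT}\ge t+q+x+N/2.\tag{5}$$

Let $u\ge t$ be the first time at which $T^{\mathrm{OPT}}$ serves a request of $F$. Let $d$ be the largest depth that it reaches on ray $c$ after time $u$. Then
$$\mathrm{OPT}\ge t+N/2+2d.\tag{6}$$

*Case 1: $T^{\mathrm{OPT}}$ serves $\xi$ before time $u$.* Then $\mathrm{OPT}\ge t+x+N$, and (5) follows from $N/2>q$.

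In the remaining cases, $\xi$ is served after time $u$, so $d\ge x$.

*Case 2: $d\ge q$.* Then (6) implies (5).

*Case 3: $d<q$ and $q=p$.* By (3) and (4), we have $(1-\alpha)V\le(4\alpha-1-1/\alpha)\ell\le(4\alpha-2)\ell$. Hence
$$p+(1-\alpha)V\le(4\alpha-1)\ell\le(\alpha-\tfrac12)N+2\alpha\ell.$$
With (2) and (6), we obtain
$$\Phi(s)=t+p+V+N+2x\le(t+N/2+2x)+\alpha(V+N+2\ell)\le\rho\,\mathrm{OPT}.$$

*Case 4: $d<q$ and $q>p$.* A request $\zeta$ at depth $q$ on ray $c$ is pending at time $t$. Let $\sigma'$ consist of the requests released by time $t$ and the requests of $F$, the latter with their release times changed to $t$. This instance omits $\xi$, so it is smaller than $\sigma$. The online tours for $\sigma$ and $\sigma'$ agree until time $t$, which gives $\mathrm{ALG}(\sigma')\ge s+V+N$.

We claim that $T^{\mathrm{OPT}}$ serves all requests of $\sigma'$ on ray $c$ before time $u$. This holds for those of depth at least $q$, including $\zeta$, because $d<q$. By Lemma 4 and minimality, the others are released no later than $\zeta$. They are therefore served, at the latest, on the way from $\zeta$ back to the origin.

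Delete from $T^{\mathrm{OPT}}$ all excursions into ray $c$ after time $u$. This saves at least $2d\ge2x$. The shortened tour serves $\sigma'$, since all of $\sigma'$ is released by time $t\le u$. By minimality,
$$\Phi(s)\le\mathrm{ALG}(\sigma')+2x\le\rho(\mathrm{OPT}-2x)+2x\le\rho\,\mathrm{OPT}.\qquad∎$$

## B Proofs of Section 4

*Proof of Theorem 2.* Let $\lambda=\lambda_k$ and $\theta=2\sqrt{k^2+1}-2$. Then $2k-2<\theta\le2k-2+1/k$ and $\theta(\theta+4)=4k^2$. Moreover, $\lambda>2-1/k$ and
$$2k\lambda=\theta+2k,\qquad\lambda(\theta+4)=\theta+2k+4.\tag{7}$$

Fix $\eta\in(0,1)$. At time 1, release a request at depth 1 on every ray. Up to time $2k-1$, whenever the server is at depth $1-\eta$ on a ray without a pending request, release a new request at depth 1 on that ray. This creates finitely many requests. During $[1,2k-1]$, every ray on which the server is not at positive depth has a pending request.

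Renewals on different rays are at least 2 time units apart. Visiting rays in the order of their last releases therefore shows:

(∗) If the releases on some $n$ rays all occur by time $r\ge2n-1$, then a closed tour can serve these rays by time $r+1$.

In particular, $\mathrm{OPT}=2k$ if no further request appears.

If the server is at the origin at some time in $[\theta,2k-1]$, then $\mathrm{ALG}\ge\theta+2k=\lambda\,\mathrm{OPT}$. Otherwise, it spends this interval on a single ray, say ray 1. Let $s>2k-1$ be the time of its next return to the origin. If $s\ge\theta+2$, then again $\mathrm{ALG}\ge s+2(k-1)\ge\lambda\,\mathrm{OPT}$.

If $s<\theta+2$, release a request at time $s$ at depth $x=\max\{1,s-\theta\}$ on ray 1. All releases on the other rays occur by time $\theta-1+\eta\ge2k-3$. By (∗), the offline server can finish those rays at time $\theta+\eta$. It then reaches depth $x$ on ray 1 at time $\theta+\eta+x\ge s$ and returns. Hence
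$$\mathrm{OPT}\le\theta+2x+\eta,\qquad\mathrm{ALG}\ge s+2x+2k-2.$$

We show that $\mathrm{ALG}\ge\lambda(\theta+2x)$. If $s\ge\theta+1$, then $x\in[1,2]$ and
$$\mathrm{ALG}-\lambda(\theta+2x)\ge\theta+3x+2k-2-\lambda(\theta+2x).$$
The right-hand side decreases in $x$ and vanishes at $x=2$ by (7). If $s<\theta+1$, then $x=1$, and $k\ge3$ gives
$$\lambda(\theta+2)=\theta+2k+4-2\lambda\le4k-2+3/k\le4k-1\le\mathrm{ALG}.$$

In all cases, $\mathrm{ALG}\ge\lambda(\mathrm{OPT}-\eta)$ and $\mathrm{OPT}\ge2k$. A sufficiently small $\eta$ proves the theorem. ∎

## C Proofs of Section 5

The server stays in the subtree spanned by the released requests, so $2w[U_t\cup\{p_t\}]\le\mathrm{OPT}$. By (E3), its depth never exceeds $L$. In the absence of releases, each phase either serves its anchor or passes to a deeper one. Thus the algorithm terminates after finitely many phases.

Consider a time $t$ in a run that began at time $t_0$. Let $I$ be the set of requests of $U_t$ that are blocked at time $t$. Let $C$ be the union of the segments traversed upwards during $[t_0,t]$, and let $R=C\cap[I]$. Define $\Phi^-$ like $\Phi$, but with the requests of $I$ omitted.

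**Lemma 5.** *The following statements hold.*

1. *During the run, the server never waits and never enters a closed segment.*
2. *Every request of $I$ is released after time $t_0$. If it is released by time $t$, then it is blocked at its release, unless it is released during a side tour and lies below $q$.*
3. *$\Phi^-$ is constant on $[t_0,t]$, and $\Phi(t)=\Phi(t_0)+2w(R)$.*

*Proof.* A shortest closed walk in a tree traverses each of its segments once in each direction. Together with the definition of a sweep, this gives the first claim. In particular, blocked requests are not served during the run.

No pending request is ahead when the part of $P$ below $q$ is closed. A side tour closes only segments below $q$, and it serves the requests pending there at time $t_0$ before blocking them. A sweep moves up only if all pending requests below the server are already blocked. This gives the second claim.

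Consequently, every downward move leads towards an unserved request outside $I$. During an upward move, all unserved requests below the server belong to $I$. The third claim follows as in Observation 2. ∎

*Proof of Lemma 1.* We go through the rules. Under (T1), the potential is constant.

**Rule (T2).** The potential is constant if a request of $U_t$ is ahead. Otherwise, $2w[U_t\cup\{p_t\}]\le\mathrm{OPT}-2(\ell-|p_t|)$. Together with $t+|p_t|\le Z(t)\le\mathrm{OPT}$, this gives $\Phi(t)\le2\,\mathrm{OPT}-2\ell$.

**Rules (T3) and (T4).** Suppose that one of them is applied at time $t_0$ at the point $q$. Let $S_0$ be the subtree spanned by $o$, $q$ and the pending requests. Since neither (T1) nor (T2) applies,
$$2w(S_0)\le Z(t_0)-2(\ell-|q|)\le t_0+3|q|-2\ell.$$
Let $H$ be any finite set with $q\in[H]$ that contains all requests released after time $t_0$. The server could complete its side tour, if any, and then cover the rest of $S_0$ and all of $[H]$ on its way to $o$. Hence, at time $t_0$ and throughout the side tour,
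$$\Phi\le t_0+2w(S_0)-|q|+2(w[H]-|q|)\le2(t_0+w[H])-2\ell.\tag{8}$$
If no request released after $t_0$ lies below $q$, the potential does not increase. Otherwise, take for $H$ the requests released after $t_0$ and use $t_0+w[H]\le\mathrm{OPT}$.

**Rule (T6).** The phase ends at $b$ at the latest. So $\Phi\le t^*+|p_{t^*}|-2|b|+\mathrm{OPT}\le2\,\mathrm{OPT}-2\ell$.

**Rules (T5) and (T7).** It remains to consider a time $t$ in the sweep with $I\ne\emptyset$. Since (E3) has not ended the phase, $b$ is strictly above $q$. Let $B$ be the branch at $b$ that contains $z$, including the point $b$. The server stays in $B$, and $I$ and $R$ lie in $B$. The path from $b$ to $y$ meets $B$ only in $b$.

Let $F$ consist of $y$ and all requests released after time $t_0$. Let $v_0$ be the request of $F$ that $T^{\mathrm{OPT}}$ serves first, at time $u\ge t_0$. Put $z'=q$ under (T5) and $z'=z$ under (T7).

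*Case 1: $T^{\mathrm{OPT}}$ visits $z'$ at time $u$ or later.* Let $H=F\cup\{z'\}$. We claim that
$$\Phi(t_0)\le2(t_0+w[H])-2\ell.\tag{9}$$
Under (T5), this is (8). Under (T7), we have $t_0=t^*$. The subtree spanned by the requests released by then shares $[y]\cup[z]$ with $[H]$, and this set has length at least $2\ell-|b|$. Thus
$$\Phi(t_0)\le t_0-|p_{t_0}|+Z(t_0)+2w[H]-4\ell+2|b|.$$
Now (9) follows because the condition of (T6) fails.

Next we claim that $w([H]\setminus[v_0])\ge w(R)$. We have $R\subseteq[H]$. If $v_0\notin B$, then $[v_0]$ contains no segment of $R$. If $v_0\in B$, then $w(R\cap[v_0])\le L-|b|$. This is less than the length of the path from $b$ to $y$, which lies in $[H]$ and shares no segment with $R\cup[v_0]$. The claim follows in both cases.

Observation 1 now gives $\mathrm{OPT}\ge t_0+w[H]+w(R)$. With (9) and Lemma 5, we obtain $\Phi(t)\le2\,\mathrm{OPT}-2\ell$.

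*Case 2: $T^{\mathrm{OPT}}$ does not visit $z'$ at time $u$ or later.* Then it serves $z$ before $y$. Under (T5), moreover, no request of $F$ lies below $q$.

Let $v$ be the request of $I$ that $T^{\mathrm{OPT}}$ serves first. Let $r$ be the minimum of $t$ and the release time of $v$. By Lemma 5, $v$ is blocked at time $r$. Put $S=[(U_r\setminus I)\cup\{p_r\}]$. Since $[b]\subseteq[I]\cap[p_t]$, Lemma 5 gives
$$\Phi(t)\le\Phi^-(r)+2w[I]-2|b|=r-|p_r|+2w(S)+2w[I]-2|b|.\tag{10}$$

Let $c$ be the deepest common point of $[v]$ and $[p_r]$. The segment of $[v]$ just below $c$ is closed at time $r$: either it lies on $P$ below $q$, or the server moved up along it on its way to $p_r$. All requests of $U_r$ in that branch therefore belong to $I$, so $S\cap[v]=[c]$.

For the same reason, $S\cap P=[p_r]\cap P$. All segments closed by time $r$ lie below the deepest point of this path, and hence so does $v$. We conclude that
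$$S\cap[v]=[c],\qquad S\cap P\subseteq[v].\tag{11}$$

Suppose that $T^{\mathrm{OPT}}$ serves $y$ after $v$. Then
$$\mathrm{OPT}\ge r+2w[I]+2(|y|-|b|)-|v|,\qquad\mathrm{OPT}\ge2w(S)+2(|v|-|c|).$$

Otherwise, it serves $z$, $y$ and $v$ in this order. Let $c'$ be the deepest common point of $P$ and $[v]$. The tour covers $S\cup[v]\cup P$ at least twice, and the path from $b$ to $c'$ at least four times. Using (11), we get
$$\mathrm{OPT}\ge r+2w[I]-|v|,\qquad\mathrm{OPT}\ge2w(S)+2(|v|-|c|)+2(\ell-|c'|)+2(|c'|-|b|).$$

In either situation, adding the two inequalities and using (10) and $|y|\ge\ell$ yields
$$2\,\mathrm{OPT}\ge\Phi(t)+2\ell+|p_r|+|v|-2|c|\ge\Phi(t)+2\ell.$$

**Rule (E1).** Suppose that it is invoked at time $t$. Until the server reaches the origin, the potential is at most $\Psi=t+|p_t|+2w[U_t]$.

If no run is in progress, then $t=t^*$ or the server is following (T6). In both cases $t+|p_t|\le t^*+L$. Since $\mathrm{OPT}\ge t^*+5L$, we get $\Psi\le2\,\mathrm{OPT}-4L$.

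If a run is in progress, then $t\le t_0+2w(C)+L$. The subtree spanned by the requests released at time $t_0$ or later contains $R$, which lies at depth at most $L$. It also has length more than $5L$ at greater depth. Observation 1 gives
$$\mathrm{OPT}\ge t_0+(2w(R)-L)+5L.$$
Since $C\cap[U_t]$ coincides with $R$ up to finitely many points, we also have
$$\mathrm{OPT}\ge2w[U_t]+2w(C)-2w(R).$$
Adding the two inequalities gives $2\,\mathrm{OPT}\ge t+3L+2w[U_t]\ge\Psi+2L$. ∎

*Proof of Lemma 2.* Let $L_1<\dots<L_j=L$ be the thresholds of the phases since the last restart. By (E3), we have $L_{i+1}\ge(1+\delta)L_i$. Every request pending at that restart had depth at most $L_1$. A request of depth greater than $L$ released since then was deep in the phase of its release. As long as (E1) has not been invoked, these requests therefore span, at depths greater than $L$, a total length of at most
$$\sum_{i}5L_i\le5(1+1/\delta)L=:E.$$
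In particular, they have depth at most $L+E$. The whole tree has length at most $kL$ at depths up to $L$. Put $M=kL+E$, so that $M+L+E=K\ell$.

First consider a time $t\le\mathrm{OPT}$ before which (E1) has not been invoked in this phase. Let $H$ be the set of requests released at time $t$ or later. Then $t+w[H]\le\mathrm{OPT}$, even if $H$ is empty. Moreover, $w[U_t\cup\{p_t\}]$ is at most $M+w[H]$ and at most $\mathrm{OPT}/2$. Hence
$$t+|p_t|+2w[U_t\cup\{p_t\}]\le\tfrac32\mathrm{OPT}+M+L.$$
This bounds $\Phi(t)$, and it also bounds $\Phi$ throughout any straight upward move starting at time $t$. It thus covers (T6) and (E1), which start at release times.

Now let $t>\mathrm{OPT}$. All requests have been released. Rule (T2) does not apply, and (T1) and (T4) keep the potential constant. It remains to consider a run with $I\ne\emptyset$. Let $v$ be the request of $I$ that $T^{\mathrm{OPT}}$ serves first. Then $t_0+2w[I]\le\mathrm{OPT}+|v|$ and $|v|\le L+E$. Since all of $U_{t_0}$ has been released without invoking (E1), we have $w[U_{t_0}\cup\{p_{t_0}\}]\le\min\{M,\mathrm{OPT}/2\}$. By Lemma 5,
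$$\Phi(t)\le\Phi^-(t_0)+2w[I]\le t_0+M+\tfrac12\mathrm{OPT}+2w[I]\le\tfrac32\mathrm{OPT}+K\ell.\qquad∎$$

*Proof of Theorem 3.* By Lemmas 1 and 2, a phase either leaves the potential unchanged or ends with
$$\Phi\le\frac{K\,(2\,\mathrm{OPT}-2\ell)+2\,(\frac32\mathrm{OPT}+K\ell)}{K+2}=\Bigl(2-\frac1{K+2}\Bigr)\mathrm{OPT}.$$
Between phases, the server waits at the origin with no pending request, so $\Phi\le\frac32\mathrm{OPT}$. The theorem follows from Observation 2 and $K+2=k+23+\sqrt{40k+440}$. ∎
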